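# Finite Commitment Suffices: Almost Every Value Function in a Quasi-Hyperbolic Discounted MDP Is Eventually Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precommitted agent with quasi-hyperbolic (QH) preferences has an optimal policy that is stationary after its first step. Other value functions, taken at all initial states at once, can require a policy that never becomes stationary. This paper asks how many value functions are of that kind, and what shapes they form. We prove two results. (i) In every finite MDP, almost every value function is attained exactly by a finite prefix followed by any prescribed policy. Prefixes of length $k$ miss a volume of at most $Ck^N\gamma^k$, and the exponential rate $\gamma$ is optimal. (ii) The rational slices of value function spaces are exactly the effectively closed compact sets, and each can be placed among the value functions that need permanent non-stationarity. In particular, a single MDP has every compact subset of $\mathbb R^d$ as a slice. Both results also cover exponential discounting.

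## I. Introduction

Quasi-hyperbolic discounting [1], [2] models present bias by valuing a reward sequence at
$$r_0+\sigma\sum_{t\ge1}\gamma^t r_t .$$
A precommitted agent selects all of its decision rules at time zero. Eshwar [3] showed that in a finite Markov decision process (MDP), such an agent can act optimally with a *one-step non-stationary* policy: one rule for the first step, and a second rule forever after.

Theorem 1 of [3] also asserts that every policy has the value function of such a policy. For one fixed initial distribution, the expected return can indeed be matched by the occupancy measure argument [4, Sec. 6.9]. It cannot always be matched at all initial states together, even with an arbitrarily long non-stationary prefix (Section II-B). This raises the question that we study: **how much of the space of value functions needs more than $k$ non-stationary steps?** The question is natural for an agent whose commitment expires, after which its behavior follows some fixed default.

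The closest line of work concerns the geometry of value functions. For stationary policies they form a finite union of polytopes [5], [6], and for memoryless policies under partial observation they form a semi-algebraic set [7]. Time-varying Bellman operators have a compact invariant set, which is approached geometrically in Hausdorff distance [8]. Such approximation gives no information on volume, because a dense open subset of a compact set can have arbitrarily small measure.

Exact finite-time results are known in convex settings. Feinberg and Shwartz [9] obtain eventually stationary optimal policies for constrained problems with a fixed initial condition. For stable linear systems with convex control sets, the states reachable in finite time fill the interior of the infinite-horizon reachable set; see [10]. The space of value functions need not be convex, and we will see that it need not be semi-algebraic either.

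Our second result is related to undecidability theorems for self-affine sets [11], [12]. Those works encode decision problems in particular sets. We determine all the sets that can occur as slices, in the spirit of Hochman's theorem in symbolic dynamics [13].

**Contributions:** To our knowledge, the following results are new even for exponential discounting.

1. For every finite MDP, the value functions that need more than $k$ non-stationary steps have volume at most $Ck^N\gamma^k$. This holds even if the policy after step $k$ is prescribed. Those that need infinitely many steps have codimension at least one. We make no genericity or ergodicity assumption.
2. We characterize the rational slices of value function spaces as the effectively closed compact sets.
3. We show that the rate $\gamma$ and the codimension are both sharp.

**Organization:** Section II fixes notation. Section III proves the volume bound, and Section IV characterizes the slices. Section V gives lower bounds and examples, and Section VI concludes.

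## II. Setup and Preliminaries

### A. Setup

Let $(\mathcal S,\mathcal A,\mathcal P,r,\sigma,\gamma)$ be a finite MDP with $\sigma\in(0,1]$ and $\gamma\in(0,1)$. Exponential discounting is the case $\sigma=1$. Let $\Theta=\Delta(\mathcal A)^{\mathcal S}$ be the set of decision rules. As in [3], a policy is a sequence $\nu=(\nu_0,\nu_1,\dots)$ in $\Theta$. Its QH and exponential value functions are the vectors $V^{\sigma,\gamma}_\nu,V^\gamma_\nu\in\mathbb R^{\mathcal S}$. We write $\bar\pi=(\pi,\pi,\dots)$.

For a rule $\pi$ with reward vector $r_\pi$ and transition matrix $P_\pi$, put $T^\sigma_\pi v=r_\pi+\sigma\gamma P_\pi v$ and $T_\pi=T^1_\pi$. For $k\ge1$ and a prefix $\theta\in\Theta^k$, define
$$F_k(\theta,v)=T^\sigma_{\theta_0}T_{\theta_1}\cdots T_{\theta_{k-1}}v,\qquad R_k(v)=\{F_k(\theta,v):\theta\in\Theta^k\}.$$
Playing $\theta$ and then $\nu$ has QH value function $F_k(\theta,V^\gamma_\nu)$. Moreover,
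$$\|F_k(\theta,v)-F_k(\theta,v')\|_\infty\le\gamma^k\|v-v'\|_\infty. \tag{1}$$

The sets $\mathcal V=\{V^{\sigma,\gamma}_\nu\}$ and $\mathcal U=\{V^\gamma_\nu\}$ are continuous images of $\Theta^{\mathbb N}$, so they are compact. Let $L$ be the affine hull of $\mathcal V$, and let $m=\dim L$. We identify $L$ with $\mathbb R^m$. Volume, interior and boundary are taken in $L$, and $|\cdot|$ is the Euclidean norm.

A set is *semilinear* if it is a finite Boolean combination of half-spaces. Projections of semilinear sets are semilinear, by Fourier–Motzkin elimination. A compact semilinear set is a finite union of convex polytopes.

### B. Eventually Stationary Representation

**Definition 1.** Let
$$\mathcal V_k=\bigcup_{\pi\in\Theta}R_k(V^\gamma_{\bar\pi}),\qquad \mathcal W_k=\bigcap_{v\in\mathcal U}R_k(v),\qquad \mathcal E=\mathcal V\setminus\bigcup_{k\ge1}\mathcal V_k .$$

The set $\mathcal V_k$ consists of the value functions of policies that are stationary from time $k$. The set $\mathcal W_k\subseteq\mathcal V_k$ consists of those that can be attained *whichever* policy is prescribed from time $k$, using a prefix that may depend on that policy. We call $\mathcal E$ the *exceptional set*.

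The exceptional set can be nonempty. Take two states that swap at every step, and let action $a\in\{0,1\}$ pay $a$. Consider the policy that always pays on the path started in state 1 and never pays on the other path. Every policy with the same value function must do likewise, so its rules alternate forever. This example does not affect the optimal control results of [3], which need only the inequality $V^\gamma_\nu\le V^\gamma_*$.

## III. Finite Commitment

In this section, we bound the volume of $\mathcal V\setminus\mathcal W_k$. We express $\mathcal V$ as an infinite union of uniformly thick polyhedral sets. Points well inside one of these sets survive a change of continuation, and the remaining points can be counted. Throughout, $m\ge1$, and constants depend only on the MDP.

### A. Reduction to a Fixed Horizon

Fix a convex polytope $B$ with $\mathcal U\subseteq B\subseteq\operatorname{aff}\mathcal U$. The affine map $F_k(\theta,\cdot)$ sends $\mathcal U$ into $\mathcal V$, so it sends $B$ into $L$.

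Choose $m+1$ policies with affinely independent QH value functions. Replace their continuation values at time $h$ by any $v\in B$. By (1), this moves the value functions inside $L$ by at most $\gamma^h\operatorname{diam}_\infty B$ in the sup norm. We can therefore fix $h$ such that
$$\operatorname{aff}R_h(v)=L\qquad\text{for every }v\in B. \tag{2}$$
Write $F=F_h$ and $R=R_h$, so that $\mathcal V=\bigcup_{v\in\mathcal U}R(v)$.

The compact set $G=\{(x,v):v\in B,\ x\in R(v)\}$ is semilinear. To see this, we argue state by state, as in [6]. We have $x=T_\pi v$ for some $\pi$ exactly when each $x(s)$ lies between the smallest and largest of the numbers
$$r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)v(s'),\qquad a\in\mathcal A.$$
This relation is semilinear, as is the corresponding one for $T^\sigma_\pi$. We obtain $G$ by chaining $h$ such relations and projecting out the intermediate vectors.

Membership in $G$ is thus determined by the signs of finitely many affine functions of $(x,v)\in L\times\mathbb R^{\mathcal S}$. Normalize those that depend on $x$ as
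$$\ell_i(x,v)=\langle n_i,x\rangle+\phi_i(v),\qquad |n_i|=1,\quad i=1,\dots,N.$$
Define the *clearance* $\delta(x,v)=\min_i|\ell_i(x,v)|$. For fixed $v$, a *chamber* is the set of points at which the functions $\ell_i(\cdot,v)$ have a given pattern of nonzero signs. By construction,
$$\text{a chamber that meets }R(v)\text{ is contained in }R(v). \tag{3}$$

**Lemma 1 (Uniform Thickness).** *There is $c\in(0,1]$ such that, for every $(x,v)\in G$ and $\rho\in(0,1]$, some $y\in R(v)$ satisfies $|y-x|<\rho$ and $\delta(y,v)>c\rho$.*

*Proof.* Fix $v\in B$. By (2), the polynomial $\theta\mapsto\ell_i(F(\theta,v),v)$ does not vanish identically on the convex polytope $\Theta^h$. Its zero set is therefore nowhere dense in $\Theta^h$. Hence the points of positive clearance are dense in $R(v)$.

To make this uniform, let $Z$ be the set of $(x,v,\rho,\kappa)\in G\times[0,1]^2$ for which **no** $y\in R(v)$ satisfies
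$$\|y-x\|_1<\rho\quad\text{and}\quad\delta(y,v)>\kappa .$$
The set $Z$ is semilinear. It is also closed: if $y=F(\theta,v)$ satisfies both inequalities, then $F(\theta,v')$ satisfies them for every nearby tuple $(x',v',\rho',\kappa')$. Thus $Z$ is a finite union of convex polytopes.

By density, no point of $Z$ has $\kappa=0<\rho$. So for some $c\in(0,1]$, the inequality $\kappa\ge2c\rho$ holds at the finitely many vertices, and hence on all of $Z$. It follows that $(x,v,\rho,c\rho)\notin Z$ whenever $\rho>0$. Since $|\cdot|\le\|\cdot\|_1$, the lemma follows. ∎

### B. Changing the Continuation

For $\varepsilon>0$, define
$$D_\varepsilon=\{x:\ x\in R(v)\text{ and }\delta(x,v)>\varepsilon\text{ for some }v\in\mathcal U\}.$$
This is a subset of $\mathcal V$, and it is open by (3).

**Lemma 2 (Stability).** *There is $C_1>0$ such that $D_\varepsilon\subseteq\mathcal W_k$ whenever $k\ge h$ and $\varepsilon\ge C_1\gamma^k$.*

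*Proof.* Let $x\in R(v)$ with $v=V^\gamma_\nu$ and $\delta(x,v)>\varepsilon$. Given $w\in\mathcal U$, put
$$v'=T_{\nu_0}\cdots T_{\nu_{k-h-1}}w\in\mathcal U .$$
Then $\|v-v'\|_\infty\le\gamma^{k-h}\operatorname{diam}_\infty\mathcal U$. The functions $\phi_i$ are Lipschitz. So for a suitable $C_1$, we have $\delta(x,u)>0$ for every $u$ in the segment $[v,v']\subseteq B$.

Consider the set of $u\in[v,v']$ with $x\in R(u)$. It contains $v$, and it is closed because $G$ is compact. It is also open in the segment. Indeed, suppose $x=F(\theta,u)$ and $u'$ is close to $u$. Then $x$ and $F(\theta,u')$ lie in the same chamber for $u'$, so $x\in R(u')$ by (3).

The set is therefore the whole segment, and $x\in R(v')\subseteq R_k(w)$. ∎

### C. Counting the Remaining Points

Near a given point, $R(v)$ resembles a cone at all but boundedly many scales. We group points according to those scales, a device from the quantitative stratification of Cheeger and Naber [14].

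**Lemma 3 (Covering).** *For $\varepsilon=2^{-J}$ with $J\ge1$, the set $\mathcal V\setminus D_\varepsilon$ can be covered by $O(J^N\varepsilon^{1-m})$ sets of diameter at most $\varepsilon$.*

*Proof.* For each $x\in\mathcal V\setminus D_\varepsilon$, choose $v_x\in\mathcal U$ with $x\in R(v_x)$.

*Step 1: Scales.* Call an interval $(2^{-j},2^{1-j}]$, with $1\le j\le J$, *critical* for $x$ if it contains some $|\ell_i(x,v_x)|$. At most $N$ intervals are critical. Removing them from $(\varepsilon,1]$ leaves at most $N+1$ maximal intervals, which we call *gaps*.

For a gap $(a,b]$, each index $i$ is either *near*, meaning $|\ell_i(x,v_x)|\le a$, or *far*, meaning $|\ell_i(x,v_x)|>b$. Call the gap *long* if $b\ge16a/c$.

*Step 2: A cone for each long gap.* Fix a finite $(c/8)$-net of the unit sphere. We claim that each long gap has a vector $u$ in the net such that
$$x+tu'\in D_\varepsilon\quad\text{whenever } |u'|=1,\quad |u'-u|\le\frac c8,\quad \frac{8a}c\le t\le\frac b2. \tag{4}$$

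Apply Lemma 1 with $\rho=2a/c\le1$. It gives $y\in R(v_x)$ with $|y-x|<2a/c$ and $\delta(y,v_x)>2a$. Let $s_i$ be the sign of $\ell_i(y,v_x)$.

For near $i$, we have $s_i\langle n_i,y-x\rangle>a$. The unit vector $u_0=(y-x)/|y-x|$ therefore satisfies $s_i\langle n_i,u_0\rangle>c/2$. If no index is near, let $u_0$ be any unit vector. For far $i$, the bound $|y-x|<b$ gives $s_i\ell_i(x,v_x)>b$.

Choose $u$ in the net within $c/8$ of $u_0$. For $t$ and $u'$ as in (4),
$$s_i\ell_i(x+tu',v_x)>\begin{cases}ct/4-a\ge a,& i\text{ near},\\ b-t\ge a,& i\text{ far}.\end{cases}$$
So $x+tu'$ lies in the chamber of $y$ and has clearance greater than $a\ge\varepsilon$. Together with (3), this proves (4).

*Step 3: Counting.* The *type* of $x$ records its critical intervals and the vector $u$ of each long gap. There are $O(J^N)$ types. Fix one. Its gaps and critical intervals partition $(\varepsilon,1]$ into at most $2N+1$ intervals. For each such interval $(a,b]$, we show:

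> Any set $Y$ of points of this type with diameter at most $b$ splits into $O((b/a)^{m-1})$ sets of diameter at most $a$.

For a critical interval or a gap that is not long, this is immediate because $b/a$ is bounded.

For a long gap, a preliminary splitting into boundedly many pieces lets us assume $\operatorname{diam}Y\le b/2$. Split $Y$ into $O((b/a)^{m-1})$ parts whose projections onto $u^\perp$ have diameter at most $a/2$. Suppose that two points $x,x'$ of one part are at distance $t\ge8a/c$. After exchanging them if necessary, $u'=(x'-x)/t$ satisfies $\langle u',u\rangle\ge0$. The component of $u'$ in $u^\perp$ has length at most $a/(2t)\le c/16$, so
$$|u'-u|\le\sqrt2\,c/16<c/8 .$$
Then (4) gives $x'\in D_\varepsilon$, a contradiction. Each part therefore has diameter at most $8a/c$, and it splits into boundedly many sets of diameter at most $a$.

Finally, cover $\mathcal V$ by boundedly many sets of diameter at most 1, and pass through the intervals from largest to smallest. The ratios $b/a$ multiply to $1/\varepsilon$. Each type thus needs $O(\varepsilon^{1-m})$ sets. ∎

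We can now state the main result.

**Theorem 1 (Finite Commitment Suffices).** *For every finite MDP with $m\ge1$, the set $\mathcal V$ is the closure of its interior, and there are constants $C,N$ such that*
$$\operatorname{vol}(\mathcal V\setminus\mathcal V_k)\le\operatorname{vol}(\mathcal V\setminus\mathcal W_k)\le Ck^N\gamma^k\qquad(k\ge1).$$
*The exceptional set $\mathcal E$ and the boundary of $\mathcal V$ have upper box dimension at most $m-1$.*

*Proof.* By Lemma 1, the open set $\bigcup_{\varepsilon>0}D_\varepsilon$ is dense in $\mathcal V$.

For large $k$, choose $\varepsilon=2^{-J}$ in $[C_1\gamma^k,2C_1\gamma^k)$, so that $J=O(k)$. Lemmas 2 and 3 give
$$\operatorname{vol}(\mathcal V\setminus\mathcal W_k)\le\operatorname{vol}(\mathcal V\setminus D_\varepsilon)=O(J^N\varepsilon^{1-m}\varepsilon^m)=O(k^N\gamma^k).$$
Enlarging $C$ handles small $k$.

For every $\varepsilon>0$, the set $\mathcal V\setminus D_\varepsilon$ contains $\mathcal E$ by Lemma 2, and it contains $\partial\mathcal V$ because $D_\varepsilon$ is open. The dimension bound now follows from Lemma 3. ∎

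**Remark 1.** Suppose that an agent can commit for only $k$ steps, and afterwards follows a known default, such as the policy of a naive agent. By Theorem 1, it can still attain exactly all but an exponentially small fraction of the value functions available under permanent commitment.

## IV. Structure of the Exceptional Set

In this section, we show that the exceptional set, although small, can have arbitrarily complicated slices.

**Definition 2.** A *slice* of $X\subseteq\mathbb R^{\mathcal S}$ is a set $\iota^{-1}(X)$, where $\iota:\mathbb R^d\to\mathbb R^{\mathcal S}$ is injective and affine. The slice is *rational* if $\iota$ has rational coefficients. An MDP is rational if all of its data are. A compact set $K\subseteq\mathbb R^d$ is *effectively closed* if an algorithm can list the closed balls, with rational center and radius, that are disjoint from $K$.

We first describe such a set by infinite words, and then make an MDP read those words.

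### A. Encoding a Compact Set

We use the Davis–Putnam–Robinson–Matiyasevich theorem [15]: every computably enumerable set of tuples of natural numbers is a coordinate projection of the set of natural zeros of an integer polynomial. Evaluating such polynomials by matrix products is a known technique; see [16].

**Lemma 4 (Encoding).** *Let $K\subseteq[0,1]^d$ be effectively closed, and let $\beta\ge2$ be an integer. There are a finite alphabet $\Sigma$, maps $e:\Sigma\to\{0,\dots,\beta-1\}^d$ and $\tau:\Sigma\to\{0,1\}$, rational matrices $(A_\alpha)_{\alpha\in\Sigma}$, and a rational vector $z_0$ with the following properties.*

*For every word $w=w_1w_2\cdots$, the first coordinate $\chi_t$ of $A_{w_t}\cdots A_{w_1}z_0$ is nonnegative. Moreover, $K$ is the set of sums $\sum_{t\ge1}\beta^{-t}e(w_t)$ over the words such that*

*(i) $\tau(w_t)=1$ exactly when $t\in\{1,2,4,8,\dots\}$, and*

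*(ii) $\chi_t=0$ for all $t\ge1$.*

*Proof.* Call $(p,q)\in\mathbb N^d\times\mathbb N$ *excluded* if $q\ge1$ and $|qx-p|>2d$ for all $x\in K$. The excluded pairs are computably enumerable. They are therefore the initial coordinates of the zeros $y=(p,q,\dots)\in\mathbb N^l$ of an integer polynomial $\Phi$. After adding an unused variable, each excluded pair occurs in infinitely many zeros. Let $\Gamma:\mathbb N^l\to\mathbb N$ be the iterated Cantor pairing. It is a polynomial bijection with rational coefficients, and $\Gamma(y)\ge\max_i y_i$.

A letter consists of a digit vector $e$, a bit $\tau$, and $l+1$ auxiliary digits in a large base $\beta'$. A letter with $\tau=1$ is a *tick*. After $t$ letters, we keep the following registers:

- the number $\beta^t$ and the vector $X=\sum_{s\le t}\beta^{t-s}e(w_s)$;
- the number $j$ of ticks so far;
- the numbers $y=(p,q,\dots)\in\mathbb N^l$ and $u\in\mathbb N$ spelled by the auxiliary digits since the last tick, where a tick resets them to zero.

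Each letter updates the registers by an affine map. In terms of the registers after $t$ letters, set
$$H=d^2\beta^{2t}\big(\Phi(y)^2-1\big)+|qX-\beta^tp|^2,$$
$$\chi_{t+1}=\tau(w_{t+1})\,j(j-1)\big[(\Gamma(y)-j)^2+(H-u)^2\big]\ge0,$$
with $\chi_0=0$. Form the vector consisting of $\chi_t$ and all monomials in the registers up to a sufficiently large fixed degree. Each letter updates this vector linearly, which defines $A_\alpha$ and $z_0$.

Assume (i). Then (ii) amounts to one test for each $j\ge2$, made on the registers at $t=2^j-1$. This test forces $y=\Gamma^{-1}(j)$ and $H\ge0$.

Conversely, if $H\ge0$ at $y=\Gamma^{-1}(j)$, the auxiliary digits can be chosen to pass the test. Indeed, $y_i\le j$, the integer $H$ is at most $j^{O(1)}\beta^{2^{j+1}}$, and at least $2^{j-2}$ digit positions are available. A single large $\beta'$ suffices for all $j$.

Put $x_t=X/\beta^t$ and $x=\lim_t x_t$. We have $H<0$ exactly when $\Phi(y)=0$ and $|qx_t-p|<d$.

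If $x\in K$ and $\Phi(y)=0$, then $q\le j\le\beta^t$ gives
$$|qx_t-p|>2d-q\sqrt d\,\beta^{-t}\ge d .$$
So all tests can be passed.

If $x\notin K$, choose $q\ge1$ with $q\operatorname{dist}(x,K)>3d$, and choose $p\in\mathbb N^d$ with $|qx-p|<d$. This pair is excluded, so it occurs with $\Phi(y)=0$ in infinitely many tests. Every sufficiently late one fails.

Since every point of $[0,1]^d$ has a base-$\beta$ expansion, the lemma follows. ∎

### B. Networks with Signed Coefficients

A *network* is a finite set $I$ of nodes, each with two rational affine forms
$$f_{i,a}(u)=f_{i,a,*}+\sum_{j\in I}f_{i,a,j}\,u(j),\qquad a\in\{0,1\}.$$
Writing $\omega_{ij}=\max_a|f_{i,a,j}|$, we require
$$\sum_{j\in I\cup\{*\}}\omega_{ij}\le\gamma\qquad(i\in I). \tag{5}$$
A *run* is a bounded sequence $u_0,u_1,\dots$ in $\mathbb R^I$ such that each $u_t(i)$ lies between $f_{i,0}(u_{t+1})$ and $f_{i,1}(u_{t+1})$. By (5), the number $U=\sup_t\|u_t\|_\infty$ satisfies $U\le\gamma\max(1,U)$. Hence every run stays in $[-1,1]^I$.

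The next lemma is a version of the classical passage from signed to stochastic matrices [17].

**Lemma 5 (Realization).** *Let $\sigma,\gamma$ be rational. For each network there are a rational two-action MDP and an injective rational affine map $\Lambda$ such that $\Lambda(u)\in\mathcal V$ exactly when $u$ begins a run. If $\Lambda(u)\in\mathcal V_k$ for some $k$, then $u$ begins an eventually constant run.*

*Proof.* The states are the pairs $(j,\pm)$ with $j\in I\cup\{*\}$, together with an absorbing sink of reward zero. The state $(*,\pm)$ pays $\pm1$ and moves to the sink. For $i\in I$, the state $(i,s)$ pays nothing. Under action $a$, it moves to $(j,s')$ with probability
$$\frac{\omega_{ij}+ss'f_{i,a,j}}{2\gamma},$$
and otherwise to the sink. These are valid probabilities by (5).

Given a policy $\nu$, write its exponential value at $(j,s)$ from time $t$ as $\bar v_t(j)+s\,u_t(j)$. Then $\bar v_t(*)=0$ and $u_t(*)=1$. For $i\in I$, the Bellman recursion reads
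$$\bar v_t(i)+s\,u_t(i)=\sum_j\omega_{ij}\bar v_{t+1}(j)+s\sum_a\nu_t(a\,|\,i,s)\,f_{i,a}(u_{t+1}).$$
Subtracting the equations for the two signs shows that $(u_t)$ is a run. If $\nu$ is eventually stationary, this run is eventually constant.

Conversely, given a run, use at both states $(i,\pm)$ the mixing weights that produce $u_t(i)$. The run, together with $\bar v_t=0$, is then a bounded solution of the recursion. Bounded solutions are unique, so it gives the values of this policy.

At a state with no reward, the QH value is $\sigma$ times the exponential value. We may therefore let $\Lambda(u)$ equal $\pm\sigma u(i)$ at $(i,\pm)$, equal $\pm1$ at $(*,\pm)$, and equal $0$ at the sink. ∎

### C. Characterization of the Slices

**Theorem 2 (Slices of Value Function Spaces).** *Fix rational $\sigma\in(0,1]$ and $\gamma\in(0,1)$. For $K\subseteq\mathbb R^d$, the following are equivalent.*

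*(a) $K$ is compact and effectively closed.*

*(b) $K$ is a rational slice of $\mathcal V$ for some rational MDP.*

*(c) $K=\iota^{-1}(\mathcal V)=\iota^{-1}(\mathcal E)$ for some rational two-action MDP and some injective rational affine map $\iota$.*

*Proof.* Clearly (c) implies (b).

Assume (b). Then $K$ is compact. The finite sets $\{F_k(\theta,0)\}$, with $\theta$ in a fine rational grid, approximate $\mathcal V$ in Hausdorff distance with a computable error bound. So the distance from $\mathcal V$ to the image under $\iota$ of a closed rational ball can be computed to any precision. We can therefore list the balls for which this distance is positive, which gives (a).

Now assume (a). After a rational scaling and translation, $K\subseteq[0,1]^d$. Apply Lemma 4 with $\beta\ge2/\gamma$, and let $\eta>0$ be a sufficiently small rational number.

*Step 1: Two equations.* Conditions (i) and (ii) together are equivalent to
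$$\sum_{t\ge1}\eta^t\chi_t=0,\qquad\sum_{t\ge1}\eta^t(1-\eta^t)\,\tau(w_t)=\eta. \tag{6}$$
The first equation is equivalent to (ii) because $\chi_t\ge0$. The second is Mahler's functional equation for $\sum_j\eta^{2^j}$. To check it, write $\tau_t=\tau(w_t)$, with $\tau_{t/2}=0$ for odd $t$. The equation becomes
$$\sum_{t\ge1}\eta^t\,(\tau_t-\tau_{t/2}-\mathbf 1_{t=1})=0 .$$
The coefficients lie in $\{-1,0,1\}$. For $\eta<1/2$, the sum vanishes exactly when they all do, which is (i).

Append the coordinates $1$, $\eta^t$ and $(1-\eta^t)\tau_t$ to the vector of Lemma 4. We keep the names $A_\alpha$ and $z_0$, and call the new dimension $n$. All entries are bounded independently of $\eta$. Let $Q$ be the $2\times n$ matrix that selects $\chi_t$ and $(1-\eta^t)\tau_t$. For small $\eta$, the recursion
$$Y_t=\eta\,(Q+Y_{t+1})A_{w_t}\qquad(t\ge1) \tag{7}$$
has a unique bounded solution, and $Y_1=\sum_{t\ge1}\eta^tQA_{w_t}\cdots A_{w_1}$. Thus (6) says that $Y_1z_0=(0,\eta)^\top$.

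*Step 2: The network.* For each letter $\alpha$ and each of the $2n$ positions $j$ of a $2\times n$ matrix, create two nodes $g^+_{\alpha,j}$ and $g^-_{\alpha,j}$, called *gates*. Define a matrix $Y$ and scalars $b_\alpha$, linear in the gate values, by
$$[Y]_j=\frac12\sum_\alpha\big(g^+_{\alpha,j}-g^-_{\alpha,j}\big),\qquad b_\alpha=\frac1{2n\gamma}\sum_j\big(g^+_{\alpha,j}+g^-_{\alpha,j}\big).$$
Table I lists all the nodes, along with an initial vector $u(x)$ for each $x\in\mathbb R^d$. Where one form is listed, both actions use it.

**Table I.** The network and its initial vector.

| Node | Forms | Value in $u(x)$ |
|---|---|---|
| $g^\pm_{\alpha,j}$ | $0$ and $\gamma/2\pm\eta[(Q+Y)A_\alpha]_j$ | $0$ |
| $c_\alpha$, for $\alpha\in\Sigma$ | $\eta(c_\alpha+b_\alpha)$ and $\eta(c_\alpha+1-b_\alpha)$ | $0$ |
| $o$ | $\eta(o+\sum_\alpha b_\alpha-1)$ | $0$ |
| $\psi$ (two nodes) | $\eta Yz_0$ | $(0,\eta^2)^\top$ |
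| $\xi$ ($d$ nodes) | $\beta^{-1}(\xi+\eta\sum_\alpha b_\alpha e(\alpha))$ | $\eta x$ |

In each row, the sum in (5) is at most $\gamma/2+O(\eta)$. So for small $\eta$, condition (5) holds, and the second form of each gate is positive on $[-1,1]^I$. We also take $\eta<1/(|\Sigma|+1)$.

*Step 3: Runs give words.* Suppose that $u(x)$ begins a run $(u_t)$. Each gate lies between zero and its positive second form, and the second forms of $g^+_{\alpha,j}$ and $g^-_{\alpha,j}$ add up to $\gamma$. Hence $b_\alpha(u_t)\in[0,1]$. The value $0$ means that all gates of $\alpha$ vanish. The value $1$ means that they all equal their second forms.

Unrolling the node $c_\alpha$ gives
$$0\ge\sum_{t\ge1}\eta^t\min\{b_\alpha(u_t),\,1-b_\alpha(u_t)\}.$$
Thus $b_\alpha(u_t)\in\{0,1\}$ for all $t\ge1$. Unrolling $o$ gives
$$\sum_{t\ge1}\eta^t\Big(\sum_\alpha b_\alpha(u_t)-1\Big)=0 .$$
These coefficients are integers of absolute value at most $|\Sigma|$, so they all vanish by the choice of $\eta$. For each $t\ge1$, exactly one letter $w_t$ therefore has $b_{w_t}(u_t)=1$.

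It follows that the matrices $Y(u_t)$ satisfy (7). The initial value of $\psi$ gives (6), and the initial value of $\xi$ gives $x=\sum_{t\ge1}\beta^{-t}e(w_t)$. By Lemma 4, $x\in K$. By (i), the word $w$ is not eventually constant, so neither is the run.

*Step 4: Words give runs.* Let $x\in K$. Take a word for $x$ from Lemma 4, and the bounded solution of (7). At time $t\ge1$, give the gates of $w_t$ the values $\gamma/2\pm[Y_t]_j$. Set all other gate values to zero, including all those at time $0$. Set $c_\alpha=o=0$ at all times, and let $\psi$ and $\xi$ be the bounded solutions of their recursions. This is a run that begins at $u(x)$.

Lemma 5 now gives (c), with $\iota(x)=\Lambda(u(x))$. ∎

**Corollary 1.** *Fix rational $\sigma,\gamma$ as above.*

1. *For each $d$ there is a single rational two-action MDP such that every compact $K\subseteq\mathbb R^d$ equals $\iota^{-1}(\mathcal V)=\iota^{-1}(\mathcal E)$ for some injective affine map $\iota$.*
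2. *There is a single rational two-action MDP for which membership of a rational vector in $\mathcal V$ is undecidable.*

*Proof.* For the first claim, list the open rational balls of $\mathbb R^d$ as $O_1,O_2,\dots$, and let
$$K^*=\Big\{\Big(x,\sum_{i\ge1}2\zeta_i3^{-i}\Big):\ x\in[0,1]^d,\ \zeta_i\in\{0,1\},\ x\notin O_i\text{ whenever }\zeta_i=1\Big\}.$$
Imposing only the conditions on the first $k$ ternary digits gives compact semi-algebraic sets that decrease to $K^*$. A closed rational ball misses $K^*$ exactly when it misses one of these sets, and each such test is decidable. So $K^*$ is effectively closed, and Theorem 2 applies to it.

Given a compact $K$, rescale it into $[0,1]^d$. Put $\zeta_i=1$ exactly when $O_i\cap K=\emptyset$. Fixing the last coordinate of $K^*$ accordingly leaves $K$.

For the second claim, apply Theorem 2 to the effectively closed set
$$\{0\}\cup\{1/i:\text{Turing machine }i\text{ does not halt}\}. \qquad ∎$$

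## V. Sharpness and Examples

We now give lower bounds for both volumes in Theorem 1. The first concerns the optimal stationary continuation used in [3]. The second allows any stationary continuation.

**Theorem 3 (Lower Bounds).**

1. *Suppose that every state has an action with $Q^\gamma_*(s,a)<V^\gamma_*(s)$. Then, for some $c'>0$ and all $k\ge1$,*
$$\operatorname{vol}(\mathcal V\setminus\mathcal W_k)\ge\operatorname{vol}\big(\mathcal V\setminus R_k(V^\gamma_*)\big)\ge c'\gamma^k .$$
2. *For all $\sigma,\gamma$ there is a five-state, two-action MDP in which $\mathcal E$ has dimension $m-1$ and $\operatorname{vol}(\mathcal V\setminus\mathcal V_k)\ge c'\gamma^k$ for some $c'>0$ and all $k\ge1$.*

*Proof.* 1) Mix an optimal and a suboptimal action in each state. For small $\lambda>0$, this gives a rule $\pi$ with $T_\pi V^\gamma_*=V^\gamma_*-\lambda\mathbf 1$. That vector therefore lies in $\mathcal U$. Put $X=R_k(V^\gamma_*)$ and $z=\sigma\gamma^k\lambda\mathbf 1$. Both $X$ and $X-z$ are contained in $\mathcal V$.

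Choose an integer $j=O(\gamma^{-k})$ with $j|z|>\operatorname{diam}\mathcal V$. Then $X-jz$ is disjoint from $X$, so it is covered by the sets
$$(X-iz)\setminus(X-(i-1)z),\qquad 1\le i\le j.$$
Each of these is a translate of $(X-z)\setminus X\subseteq\mathcal V\setminus X$. Hence $\operatorname{vol}X\le j\operatorname{vol}(\mathcal V\setminus X)$, and so
$$\operatorname{vol}(\mathcal V\setminus X)\ge\frac{\operatorname{vol}\mathcal V}{j+1}.$$
Theorem 1 gives $\operatorname{vol}\mathcal V>0$, which proves the claim.

2) Let states 1 and 2 swap at every step, and let state 3 be absorbing. In these three states, action $a\in\{0,1\}$ pays $a$. States 4 and 5 pay nothing. Each moves to state 3 with probability $1/2$, and otherwise to state 1 or state 2, respectively.

The paths from states 1, 2 and 3 never meet. Their continuation values $(v_1,v_2,v_3)$ therefore range over the whole cube $[0,1/(1-\gamma)]^3$. With $g=\sigma\gamma$, the set $\mathcal V$ consists of the vectors
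$$x=\Big(p_1+gv_2,\ \ p_2+gv_1,\ \ p_3+gv_3,\ \ \tfrac g2(v_1+v_3),\ \ \tfrac g2(v_2+v_3)\Big),\qquad p\in[0,1]^3.$$
This is a five-dimensional convex polytope. The functional $x_4-x_5$ is largest when $v_1=1/(1-\gamma)$ and $v_2=0$, which defines a four-dimensional facet.

For a policy $\nu$, let $\Delta_t=\nu_t(1|1)-\nu_t(1|2)\in[-1,1]$. The functional falls short of its maximum by
$$\frac\sigma2\sum_{t\ge1}\gamma^t\big(1-(-1)^{t-1}\Delta_t\big).$$
If $\nu$ is stationary from time $k$, then $\Delta_k=\Delta_{k+1}$, and the terms $t=k$ and $t=k+1$ contribute at least $\sigma\gamma^{k+1}$. So $\mathcal V_k$ misses a slab along the facet whose width is proportional to $\gamma^k$. This gives the volume bound, and shows that the whole facet lies in $\mathcal E$. ∎

**Remark 2.** Theorems 1 and 3 give $\lim_k\operatorname{vol}(\mathcal V\setminus\mathcal W_k)^{1/k}=\gamma$ whenever every state has a suboptimal action. According to [3, Table I], this includes the inventory control problem studied there, where the limit is $0.9$.

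## VI. Conclusion

One non-stationary step does not reproduce every value function, but finitely many steps reproduce almost every one, whatever policy follows them. The exceptions have codimension at least one, and their slices can nevertheless be arbitrary compact sets.

Our bounds determine the sharp exponential rate at which the missing volume decays. We do not know whether the factor $k^N$ is necessary, and we have not estimated how $C$ and $N$ grow with the size of the MDP.
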